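# The Approximated Gauss-Newton Method Factorizes the Inverse of Its Own Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

The approximated Gauss-Newton (AGN) method of Jia, Feng, Meng and Sun fits an $n\times n$ matrix of rank $r$ by factors with $d>r$ columns, without damping. We ask where these factors go. On the population risk the answer comes from an exact duality: an overparameterized run is also an underparameterized run, whose target is the inverse of the discarded part of the initialization. We deduce that, from almost every initialization, the factors converge and place the signal in the $r$ *weakest* singular directions of that part. The same analysis settles the symmetric version of AGN, which is not a descent method. It converges globally for every step size in $(0,1)$, at a rate set by a spectral gap of the initialization. For Gaussian initialization and fixed $r,d$, each further digit costs order $\sqrt n$ iterations, and the error curve has an explicit random-matrix limit. Finally, restricted isometry cannot replace the population assumption: for some operators arbitrarily close to an isometry, the loss converges linearly while the factors grow like $e^{ct^2}$.

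## 1 Introduction

Low-rank matrix sensing asks for a matrix $M\in\mathbb R^{n\times n}$ of rank $r$, given $b=\mathcal A(M)$. A common approach minimizes

$$f(U,V)=\tfrac12\|\mathcal A(UV^\top)-b\|_2^2,\qquad U,V\in\mathbb R^{n\times d},\tag{1}$$

with $d>r$. The minimizers form an unbounded set. A bound on the loss therefore says neither whether the iterates converge nor which $r$ of the $d$ hidden directions end up carrying the signal.

**(a) Progress on gradient descent.** Gradient flow conserves $U^\top U-V^\top V$, which keeps the factors under control [2]. From a small initialization, gradient descent amplifies the initial overlap with the target [3]. With the symmetric parameterization $U=V$, extra columns make its convergence sublinear, while an imbalanced asymmetric parameterization restores a linear rate [4].

**(b) Progress on preconditioned methods.** ScaledGD [5] multiplies the gradients by inverse Gram matrices. These Gram matrices degenerate when $d>r$, so PrecGD [6] and ScaledGD($\lambda$) [7] add damping. Jia et al. [1] instead alternate between the factors and use no damping. They show that the resulting AGN method decreases the loss, and they state a global Q-linear rate for the loss. They also observe that symmetric AGN can increase the loss, and leave its convergence undecided.

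Table 1: Guarantees for the symmetric parameterization with $d>r$. The results of [6, 7] also hold under restricted isometry.

| Algorithm | Initialization | Damping | Convergence |
|---|---|---|---|
| GD [4] | small random | not applicable | sublinear |
| PrecGD [6] | spectral | yes | linear |
| ScaledGD($\lambda$) [7] | small random | yes | linear, to an accuracy set by the initial scale |
| ScaledGD [8] | inside the range of $M$ | no | quadratic, with two step sizes |
| Symmetric AGN (this paper) | almost every | no | linear, with the rate in Theorem 3 |

**Our contributions.** We ask: *where do the factors of AGN go?* Without damping, the preconditioner inverts the part of the initialization that the method is discarding. That part tends to zero, but its influence does not. We determine this influence on the population risk, where $\mathcal A^*\mathcal A=I$.

1. We find an exact duality that exchanges rank with width, and the target with the inverse of the initialization (Theorem 1).
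2. We prove that the factors converge and identify the directions they select (Theorem 2).
3. We compute the rates. In asymmetric AGN the slow selection of directions is invisible in the asymptotic decay of the loss. In symmetric AGN it controls the loss, which stays on a plateau for order $\sqrt n$ iterations (Theorems 3 and 4).
4. We show that the factors can diverge under an arbitrarily small restricted isometry constant (Theorem 5).

Section 2 reviews related work. Section 3 constructs the dual method, Section 4 treats the saddle points, and Section 5 states the convergence results. Section 6 gives the sensing example. All proofs are in the appendix.

## 2 Related work

### 2.1 Overparameterization and the choice of a minimizer

Studies of which solution is selected mostly concern gradient descent [2, 3]. Martin, Bach and Biroli [9] recently found an initialization-dependent projection in the limit of overparameterized two-layer linear networks. Our separation between the two parameterizations parallels that of Xiong, Ding and Du [4], but has a different cause. For gradient descent the redundant columns decay slowly. For AGN they decay geometrically, and the signal moves slowly among them.

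### 2.2 Undamped preconditioning

Jia et al. [10] analyze randomly initialized scaled gradient methods for asymmetric factorization with $d=r$. Li, Zhang, Mokhtari and He [8] treat the symmetric iteration at every width, but start inside the range of $M$, which removes the effect studied here. For $d<r$ they obtain a weak form of optimality. Jedra and Shah [11] prove global convergence for one column by comparison with Heron's square-root iteration. We are not aware of an earlier convergence theorem for the undamped symmetric iteration with $d>r$ and a generic initialization.

### 2.3 Alternating methods and saddle points

On the population risk, asymmetric AGN is alternating least squares with relaxation. Oseledets, Rakhuba and Uschmajew [12] give its local theory near factors of full rank. Their use of the quotient by changes of factorization, and of Young's relation for relaxed iterations, reappears in Appendix A.1.4. Avoiding regular saddles through stable manifolds follows Lee et al. [13]. For singular saddles we use Gromov's idea of bounding length growth by algebraic degree [14].

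## 3 The dual method

### 3.1 AGN on the population risk

Put $q=1-\eta$. For $\mathcal A^*\mathcal A=I$, the AGN update [1, Eqs. (32)–(33)] is

$$U_{t+1}=qU_t+\eta MV_t(V_t^\top V_t)^{-1},\qquad V_{t+1}=qV_t+\eta M^\top U_{t+1}(U_{t+1}^\top U_{t+1})^{-1}.\tag{2}$$

For $M\succeq0$, the symmetric update of [1, Section 3.2] is

$$U_{t+1}=qU_t+\eta MU_t(U_t^\top U_t)^{-1},\qquad V_t=U_t.\tag{3}$$

Throughout, $\eta\in(0,2)\setminus\{1\}$ in (2) and $\eta\in(0,1)$ in (3). The omitted case $\eta=1$ of (2) reaches zero loss in one iteration [1].

Choose orthonormal bases in which $M=\operatorname{diag}(\Sigma,0)$, with $\Sigma\in\mathbb R^{r\times r}$ positive diagonal. Both iterations give

$$U_t=\begin{bmatrix}\hat U_t\\ q^tJ\end{bmatrix},\qquad V_t=\begin{bmatrix}\hat V_t\\ q^tK\end{bmatrix},\qquad J,K\in\mathbb R^{(n-r)\times d}.\tag{4}$$

We call $JK^\top$ the *discarded part* of the initialization. Suppose that $J$ and $K$ have full column rank, so that all inverses in (2) and (3) exist. Write its singular value decomposition as

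$$JK^\top=\Phi\operatorname{diag}(s_1,\dots,s_d)\Psi^\top,\qquad 0<s_1\le\dots\le s_d,$$

with $\Phi=\Psi$ in the symmetric case. Put $h_i=1/s_i$ and $H=\operatorname{diag}(h_i)$. Then $J=\Phi\bar J$ and $K=\Psi\bar K$, where $\bar J\bar K^\top=H^{-1}$. Set $A_t=\hat U_t\bar J^{-1}$ and $B_t=\hat V_t\bar K^{-1}$, and define

$$\tilde M=\begin{bmatrix}H&0\\0&0_{r\times r}\end{bmatrix},\qquad \tilde U_t=\begin{bmatrix}A_t^\top\\ q^tI_r\end{bmatrix}\Sigma^{-1/2},\qquad \tilde V_t=\begin{bmatrix}B_t^\top\\ q^tI_r\end{bmatrix}\Sigma^{-1/2}.\tag{5}$$

**Theorem 1 (Duality).** *Let $J$ and $K$ have full column rank. If $(U_t,V_t)$ follows (2) or (3) with target $M$, then $(\tilde U_t,\tilde V_t)$ follows the same iteration, with the same step size and with target $\tilde M$.*

The theorem needs no ordering of $r$ and $d$. The original run has target $\Sigma$, width $d$ and discarded part $H^{-1}$. The dual run has target $H$, width $r$ and discarded part $\Sigma^{-1}$.

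### 3.2 Symmetric parameterization

Iteration (3) need not decrease the loss, but it has another monotone quantity.

**Lemma 1 (Ascent lemma).** *Let $P_t$ be the orthogonal projector onto the range of $U_t$ in (3). Then*

$$\operatorname{tr}(MP_{t+1})-\operatorname{tr}(MP_t)=\|M^{1/2}(P_{t+1}-P_t)\|_F^2+\frac{2q}{\eta}\|(I-P_{t+1})U_t\|_F^2.\tag{6}$$

By Theorem 1, each monotone quantity has a dual partner. The original one controls the directions of the target, and the dual one controls the redundant directions.

### 3.3 Comparisons with related works

The initialization of [8] has $J=0$, so it has no dual target. The local theory of [12] does not apply to (2), because the limiting factors have rank $r<d$. The dual factors, however, turn out to have limits of full rank.

If the decaying block in (5) is dropped, the symmetric dual becomes the subspace recursion of Miao and Hua [15] after a change of variables; see (15). Its small-gap limit is Oja's subspace flow [16].

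## 4 Saddle point analysis on the population risk

For $d>r$, the saddles of the population risk have rank-deficient factors, where the AGN map is singular. The usual stable manifold argument is unavailable there. We remove the singularity by using graph coordinates.

For (3), put $T_t=q^{-t}A_t$. For (2), put $T_{2t}=q^{-t}A_t$ and $T_{2t+1}=q^{-t}B_t$. With $\phi(T)=T(I+T^\top T)^{-1}$, Eq. (20) in the appendix gives

$$T_{k+1}=T_{k'}+\gamma_k\,\Sigma\,\phi(T_k)H,\qquad (k',\gamma_k)=\begin{cases}(k-1,\ \eta q^{-k})&\text{for (2)},\\ (k,\ \eta q^{-2k-1})&\text{for (3)}.\end{cases}\tag{7}$$

In these coordinates, duality is transposition.

Replacing $J,K$ by $\bar J,\bar K$ does not change the top blocks or the Gram matrices, so we may work in $\mathbb R^{r+d}$. Write

$$\phi_k=\phi(T_k),\qquad L_k=(I+T_kT_k^\top)^{-1},\qquad R_k=(I+T_k^\top T_k)^{-1}.$$

The projectors onto the ranges of the original and dual factors are

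$$P_k=\begin{bmatrix}I-L_k&\phi_k\\ \phi_k^\top&R_k\end{bmatrix},\qquad \tilde P_k=\begin{bmatrix}I-R_k&\phi_k^\top\\ \phi_k&L_k\end{bmatrix}.\tag{8}$$

Thus $L_k\to0$ means that no direction of the target is missed.

**Lemma 2 (Slow variation).** *For every $\hat U_0,\hat V_0$, we have $\phi_k\to0$, $L_{k+1}-L_k\to0$ and $R_{k+1}-R_k\to0$.*

**Lemma 3 (No rank loss).** *If $d\ge r$, then $L_k\to0$ for almost every $(\hat U_0,\hat V_0)$.*

Here and below, "almost every" refers to Lebesgue measure on $(\hat U_0,\hat V_0)$, or on $\hat U_0$ for (3), with $J$ and $K$ fixed.

To prove Lemma 3, we show that along an orbit missing a direction, some perturbation grows like $e^{ck^2}$. The algebraic degree of (7) permits only exponential growth outside a null set.

## 5 Global convergence analysis

### 5.1 Assumptions and main results

**Assumption 1.** *The dimensions satisfy $1\le r<d\le n-r$.*

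**Assumption 2.** *The discarded part has singular values $0<s_1<\dots<s_d$.*

Assumption 2 holds almost surely for every initialization with a density. The almost-everywhere statements below therefore cover Gaussian initialization at every scale. We assume nothing about the conditioning or the multiplicities of $\Sigma$.

**Theorem 2 (Selection of the weakest directions).** *Under Assumptions 1 and 2, for almost every initialization, the iterates of (2) and of (3) converge to factors with $U_\infty V_\infty^\top=M$. Moreover,*

$$\Pi:=V_\infty^\top M^\dagger U_\infty\tag{9}$$

*is the spectral projector of $K^\top KJ^\top J$ for its $r$ smallest eigenvalues.*

Since $U_\infty\Pi=U_\infty$ and $\Pi V_\infty^\top=V_\infty^\top$, the projector $\Pi$ describes the hidden directions that carry the signal. Equivalently, $J\Pi K^\top$ consists of the $r$ smallest nonzero singular components of $JK^\top$. The choice depends neither on $\Sigma$ nor on the initial overlap $(\hat U_0,\hat V_0)$ with the target.

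Duality also converts Theorem 2 into an underparameterized result.

**Corollary 1.** *Let $d<r$ and $d\le n-r$, and let $\Sigma$ have distinct entries. From almost every initialization, the products generated by (2) and (3) converge to the best rank-$d$ approximation of $M$.*

For the rates, write $\operatorname{rate}(z_t)=\limsup_t\|z_t\|^{1/t}$. Put $\mu=s_r/s_{r+1}$, and for $z\ge0$ define

$$\varrho_{\rm a}(z)=\left|\frac{\eta z+\sqrt{\eta^2z^2+4q}}2\right|^2,\qquad \varrho_{\rm s}(z)=q+\eta z.\tag{10}$$

The square root may be imaginary.

**Theorem 3 (Exact rates).** *Under Assumptions 1 and 2, the following hold for almost every initialization.*

*(a) For (2), the ratio $\|U_tV_t^\top-M\|_F/|q|^t$ has a finite positive limit, whereas*

$$\operatorname{rate}\big((U_t,V_t)-(U_\infty,V_\infty)\big)=\varrho_{\rm a}(\mu).$$

*(b) For (3),*

$$\operatorname{rate}(U_tU_t^\top-M)\le\max\{q,\ \varrho_{\rm s}(\mu)^2,\ 2\eta-1\}.\tag{11}$$

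*Equality holds whenever $2\eta-1\le\max\{q,\varrho_{\rm s}(\mu)^2\}$, and in particular whenever $\eta\le2/3$.*

Let $\Xi$ be a $d\times d$ GOE matrix, with variance $1$ off the diagonal and $2$ on it, and with eigenvalues $\xi_1<\dots<\xi_d$. Fix $r,d,\eta$ and use Gaussian initialization in (3). The central limit theorem for $J^\top J$ gives $\sqrt n(1-\mu)\Rightarrow\xi_{r+1}-\xi_r$. Hence

$$\sqrt n\,\big(1-\operatorname{rate}(U_tU_t^\top-M)\big)\Rightarrow2\eta(\xi_{r+1}-\xi_r).$$

So symmetric AGN eventually spends order $\sqrt n$ iterations per digit, while the corresponding cost for asymmetric AGN is independent of $n$. The next theorem shows that the slowdown already occurs at accuracy $1/n$.

**Theorem 4 (The plateau).** *Fix $r<d$, $\Sigma$, $\eta\in(0,1)$ and $\alpha>0$. Run (3) from independent $\mathcal N(0,\alpha^2/n)$ entries, and put $e_t=\operatorname{tr}\big(M^\dagger(U_tU_t^\top-M)\big)$. As $n\to\infty$,*

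$$\sup_{t\ge\log^2n}\|U_tU_t^\top-M\|_F=O_P(1/n).$$

*For every $\tau>0$,*

$$n\,e_{\lfloor\tau\sqrt n/\eta\rfloor}\ \Rightarrow\ \frac\eta8\,\frac{d^2}{d\tau^2}\log\det\big[e^{-2\tau\Xi}\big]_r,\tag{12}$$

*where $[\cdot]_r$ is the leading $r\times r$ block. The limit is almost surely positive.*

Since $|e_t|\le\|M^\dagger\|_F\|U_tU_t^\top-M\|_F$, the error has exact order $1/n$ at these times. The limiting curve is independent of $\Sigma$ and $\alpha$.

**Remark 1.** Suppose that $\mathcal A(X)=C_1XC_2$ with $C_1,C_2$ invertible. The substitution $(U,V)\mapsto(C_1U,C_2^\top V)$ turns the exact block scheme [1, Eq. (8)] into (2). Theorems 2 and 3(a) therefore also cover that scheme for two-layer linear networks on a finite sample with invertible input covariance.

### 5.2 Proof sketch

Lemma 3 shows that the dual factors approach the range of $\tilde M$. The dual problem has only finitely many critical products of rank $r$, all of them regular. For an $r$-element set $\mathcal I\subset\{1,\dots,d\}$, let $P_{\mathcal I}$ be the corresponding coordinate projector.

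**Lemma 4.** *Under Assumptions 1 and 2, if $L_k\to0$, then $\tilde U_t\tilde V_t^\top\to\tilde MP_{\mathcal I}$ for some $\mathcal I$.*

**Lemma 5.** *Under Assumptions 1 and 2, for almost every initialization, $\mathcal I=\{1,\dots,r\}$ and the dual factors converge.*

The largest entries of $H$ correspond to the smallest $s_i$, which gives Theorem 2. The rates come from linearizing the dual. In the symmetric case, each rotation of the signal adds its square to the error; see (16). This explains the square in (11) and the height of the plateau.

## 6 An explicit sensing example

Recall that $\mathcal A$ has restricted isometry constant at most $\delta$ at a given rank if $\big|\|\mathcal A(X)\|_2^2-\|X\|_F^2\big|\le\delta\|X\|_F^2$ for all matrices of at most that rank. A small constant does not ensure convergence of the factors.

**Theorem 5 (Divergent factors).** *Let $M$ have rank $r$, with $1\le r<d<n$, and let $0<\delta\le1/4$. There is an operator with restricted isometry constant at most $\sqrt2\,\delta$ at every rank such that asymmetric AGN with $\eta=1$ satisfies, for almost every $(U_0,V_0)$,*

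$$\|U_tV_t^\top-M\|_F=O(\delta^t),\qquad \log\|V_t\|_F\ge\frac{t^2}2\log\frac1{2\delta}-O(t).$$

The growth occurs in the last $n-r$ rows of $V_t$. Thus the estimate for these rows in [1, Eq. (52)] cannot follow from restricted isometry alone.

## 7 Conclusion

While overparameterized AGN fits its target, it also computes a best rank-$r$ approximation to the inverse of the discarded part of its initialization. This second computation determines which hidden directions carry the signal. Alternation keeps it out of the asymptotic decay of the loss. In the symmetric method it becomes the bottleneck.

**Limitations.** Theorems 1–4 concern the population risk in exact arithmetic. Sampling and rounding errors perturb the lower blocks in (4), and we do not determine their effect. Theorem 5 uses a constructed operator and makes no claim about Gaussian measurements. Theorems 2 and 3 give no bound on the initial transient, and Theorem 4 keeps $r$ and $d$ fixed.

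## A Appendix

### A.1 Preliminaries and more details

The proof of Theorem 1 in A.3.1 is a direct calculation that uses none of the lemmas. We use that theorem freely.

#### A.1.1 Null sets

The state of (7) is $T_k$ in the symmetric case and $(T_{k-1},T_k)$ in the asymmetric case. Every update is real analytic. The asymmetric update is a diffeomorphism. The symmetric update has invertible derivative $\Delta\mapsto\Delta+\gamma_k\Sigma\Delta H$ at zero, so its critical set is null.

Consequently, a null set of states at any given time comes from a null set of initial states. Also, for almost every initial state, the derivative of every later state with respect to it is invertible.

#### A.1.2 A linear dichotomy

The next lemma is the standard cone argument behind the stable manifold theorem.

**Lemma 6.** *Let $\mathcal L$ be a linear map with no eigenvalue of modulus $\beta>0$. Split $\Delta=\Delta^u+\Delta^s$ according to the eigenvalues of modulus above and below $\beta$. There are a norm and a constant $\epsilon>0$ such that every sequence with $\|\Delta_{t+1}-\mathcal L\Delta_t\|\le\epsilon\|\Delta_t\|$ for $t\ge t_0$ and $\Delta_t=O(\beta^t)$ satisfies $\|\Delta_t^u\|\le\|\Delta_t^s\|$ for $t\ge t_0$.*

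*Proof.* Choose a norm $\|\Delta\|=\max(\|\Delta^u\|,\|\Delta^s\|)$ and $\epsilon\in(0,\beta)$ for which

$$\|\mathcal L\Delta^u\|\ge(\beta+2\epsilon)\|\Delta^u\|,\qquad \|\mathcal L\Delta^s\|\le(\beta-\epsilon)\|\Delta^s\|.$$

If $\|\Delta_t^u\|>\|\Delta_t^s\|$, then $\|\Delta_{t+1}^u\|\ge(\beta+\epsilon)\|\Delta_t^u\|$ and $\|\Delta_{t+1}^s\|\le\beta\|\Delta_t^u\|$. The strict inequality persists, and the resulting growth contradicts $\Delta_t=O(\beta^t)$. ∎

#### A.1.3 Three facts about the symmetric dual

First, write $\tilde U_t=QF$ with $Q^\top Q=I_r$, and put $D=Q^\top\tilde MQ$. By (8), $D\succeq h_d(1-\|L_t\|)I$. We have $Q^\top\tilde U_{t+1}=qF+\eta DF^{-\top}$ and

$$(qF+\eta DF^{-\top})(qF+\eta DF^{-\top})^\top=(qF-\eta DF^{-\top})(qF-\eta DF^{-\top})^\top+4q\eta D.$$

Therefore

$$\sigma_r(\tilde U_{t+1})^2\ge4q\eta h_d(1-\|L_t\|).\tag{13}$$

Second, on each compact subset of $(0,\infty)$ there is $\vartheta<1$ such that

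$$|\log(qx+\eta/x)|\le\vartheta|\log x|.\tag{14}$$

Indeed, $qx+\eta/x$ lies strictly between $x$ and $1/x$ for $x\ne1$, and the ratio of the two absolute logarithms tends to $|1-2\eta|<1$ as $x\to1$.

Third, define

$$Z_t=H^{-1/2}A_t^\top\Sigma^{-1/2},\qquad \Lambda_t=q^{2t}\Sigma^{-1},\qquad \Gamma_t=\tilde U_t^\top\tilde U_t=Z_t^\top HZ_t+\Lambda_t.$$

The dual iteration reads

$$Z_{t+1}=qZ_t+\eta HZ_t\Gamma_t^{-1}.\tag{15}$$

Put $S_t=Z_t^\top Z_t=\Sigma^{-1/2}\hat U_t\hat U_t^\top\Sigma^{-1/2}$ and $Y_t=(I-Z_tZ_t^\dagger)HZ_t\Gamma_t^{-1}$. When $S_t$ is invertible,

$$Z_{t+1}=Z_t\big(qI+\eta S_t^{-1}(I-\Lambda_t\Gamma_t^{-1})\big)+\eta Y_t,\qquad Z_t^\top Y_t=0.$$

As long as $S_t$, $S_t^{-1}$ and $\Gamma_t^{-1}$ are bounded, it follows that

$$\begin{aligned}S_{t+1}&=(qS_t^{1/2}+\eta S_t^{-1/2})^2+\eta^2Y_t^\top Y_t+O(q^{2t})\\ &=I+(1-2\eta)(S_t-I)+\eta^2Y_t^\top Y_t+O(\|S_t-I\|^2+q^{2t}).\end{aligned}\tag{16}$$

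#### A.1.4 Local coordinates for the dual

Fix $\mathcal I$ and list its coordinates first, so that $\tilde M=\operatorname{diag}(H_{\mathcal I},N)$. When the dual product is near $\tilde MP_{\mathcal I}$, write

$$\tilde U=\begin{bmatrix}I\\ a\end{bmatrix}u,\qquad \tilde V=\begin{bmatrix}I\\ b\end{bmatrix}v,\qquad C=uv^\top=H_{\mathcal I}+c,$$

with $u,v$ invertible. Then $x=(c,a,b)$ is a chart for the product. In the symmetric case $u=v$, $a=b$ and $x=(c,a)$.

The update of $\tilde U$ is

$$\begin{gathered}u^+=Gu,\qquad G=qI+\eta H_{\mathcal I}(I+b^\top b)^{-1}C^{-1},\\ a^+=\big(qa+\eta Nb(I+b^\top b)^{-1}C^{-1}\big)G^{-1}.\end{gathered}\tag{17}$$

For (3), $C^+=GCG^\top$. For (2), $C$ becomes $GC$ and the analogous update of $\tilde V$ follows. In both cases $x_{t+1}$ is an analytic function of $x_t$ that fixes zero. Its derivative $\mathcal L$ at zero is

$$\begin{aligned}\text{for (3):}\quad&c^+=(1-2\eta)c,\quad a^+=qa+\eta NaH_{\mathcal I}^{-1};\\ \text{for (2):}\quad&c^+=q^2c,\quad a^+=qa+\eta NbH_{\mathcal I}^{-1},\quad b^+=qb+\eta Na^+H_{\mathcal I}^{-1}.\end{aligned}\tag{18}$$

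These equations decouple entrywise. For $i\in\mathcal I$ and $j\notin\mathcal I$, put $z=h_j/h_i$, with $h_j=0$ for $j>d$. In the symmetric case the entry $(j,i)$ has eigenvalue $\varrho_{\rm s}(z)$. In the asymmetric case it contributes the two roots of

$$(\lambda-q)^2=\eta^2z^2\lambda.$$

The larger modulus is $\varrho_{\rm a}(z)$, and the smaller is at most $|q|$.

Both functions in (10) are nondecreasing and at least $|q|$. They are below $1$ for $z<1$ and above $1$ for $z>1$. Under Assumption 2, $\mathcal L$ therefore has no eigenvalue of modulus $1$.

### A.2 Proofs of the lemmas

#### A.2.1 Proof of Lemma 1

By (3), $U_{t+1}U_t^\top=qU_tU_t^\top+\eta MP_t$. Multiplying on the left by $I-P_{t+1}$ and taking traces gives

$$\operatorname{tr}(P_{t+1}MP_t)=\operatorname{tr}(MP_t)+\frac q\eta\|(I-P_{t+1})U_t\|_F^2.$$

Substitute this into

$$\|M^{1/2}(P_{t+1}-P_t)\|_F^2=\operatorname{tr}(MP_{t+1})+\operatorname{tr}(MP_t)-2\operatorname{tr}(P_{t+1}MP_t).\qquad∎$$

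#### A.2.2 Proof of Lemma 2

*Asymmetric case.* Let $X_k$ be the product of the factors with graph coordinates $T_{k-1}$ and $T_k$. Then

$$X_{k+1}-X_k=\begin{cases}-\eta(X_k-M)P_k=-\eta(X_k-MP_k),&k\text{ odd},\\ -\eta P_k(X_k-M)=-\eta(X_k-P_kM),&k\text{ even}.\end{cases}$$

In both cases,

$$\|X_{k+1}-M\|_F^2=\|X_k-M\|_F^2-\frac{2-\eta}\eta\|X_{k+1}-X_k\|_F^2.$$

The increments therefore tend to zero. Comparing consecutive steps, and transposing when $k$ is even, gives $MP_k-P_{k+1}M\to0$.

By (8), this yields $\phi_k\to0$ and $\Sigma L_k-L_{k+1}\Sigma\to0$. Adding the transpose of the latter gives

$$\Sigma(L_k-L_{k+1})+(L_k-L_{k+1})\Sigma\to0.$$

Since $\Sigma\succ0$, we obtain $L_{k+1}-L_k\to0$.

*Symmetric case.* The trace in Lemma 1 is bounded, so $M^{1/2}(P_{t+1}-P_t)\to0$. Hence $L_{t+1}-L_t\to0$ and $\phi_{t+1}-\phi_t\to0$. Sum (7) and use $\|\phi_t\|\le1/2$ to get

$$q^{2t}T_t=q^{2t}T_0+\eta\sum_{j=1}^tq^{2j-1}\Sigma\phi_{t-j}H=\frac{\eta q}{1-q^2}\Sigma\phi_tH+o(1).$$

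Now $0\le\langle\phi_t,T_t\rangle\le r$. Taking the inner product with $\phi_t$ gives $\langle\phi_t,\Sigma\phi_tH\rangle\to0$, so $\phi_t\to0$.

In either case, the same argument applied to the dual run gives $R_{k+1}-R_k\to0$. ∎

#### A.2.3 Proof of Lemma 3

*Step 1: derivatives grow at most exponentially, almost everywhere.* Let $\omega$ denote the initial state. Each update (7) is given by polynomials over the common denominator $\det(I+T_k^\top T_k)$, all of degree at most $D=2d+1$. On a line parallel to a coordinate axis, every entry of $T_k(\omega)$ is therefore a rational function of degree at most $D^k$, without real poles.

Such a function is constant or takes each value at most $D^k$ times. Its total variation on an interval is at most $2D^k$ times its largest absolute value there. Since $\|\phi\|\le1/2$, we have $T_k=O(|q|^{-2k})$ uniformly on every cube. Fubini's theorem gives

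$$\int_{\rm cube}\|\partial_\omega T_k\|\,d\omega=O\big((D/q^2)^k\big).$$

Consequently $\sum_k(q^2/(2D))^k\|\partial_\omega T_k\|$ is finite for almost every $\omega$.

*Step 2: rank loss forces faster growth.* Suppose that $L_k\not\to0$ and that all the derivatives in A.1.1 are invertible. Since $L_k-L_k^2=\phi_k\phi_k^\top$, Lemma 2 shows that $\operatorname{tr}L_k$ converges to a positive integer. Also $R_k-R_k^2=\phi_k^\top\phi_k$ and $\operatorname{tr}R_k=\operatorname{tr}L_k+d-r$.

Use the Frobenius norm on $\mathbb R^{r\times d}$. The self-adjoint contractions $\mathcal P_k\Delta=L_k\Delta R_k$ thus satisfy

$$\|\mathcal P_k\|\to1,\qquad \mathcal P_k^2-\mathcal P_k\to0,\qquad \mathcal P_{k+1}-\mathcal P_k\to0.$$

Let $\lambda_-$ and $\lambda_+$ be the extreme eigenvalues of the positive definite map $\mathcal D\Delta=\Sigma\Delta H$. Differentiation gives

$$\phi'(T_k)\Delta=L_k\Delta R_k-\phi_k\Delta^\top\phi_k.$$

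Tangent vectors therefore obey

$$\Delta_{k+1}=\Delta_{k'}+\gamma_k\big(\mathcal D\mathcal P_k\Delta_k+o(\|\Delta_k\|)\big).$$

Suppose that

$$\|\Delta_{k'}\|\le\|\Delta_k\|,\qquad \|\mathcal P_k\Delta_k\|\ge\frac{\lambda_-}{2\lambda_+}\|\Delta_k\|>0,$$

and put $w=\mathcal P_k\Delta_k$. Since $|\gamma_k|\to\infty$, we have, uniformly over such vectors,

$$\Delta_{k+1}=\gamma_k\big(\mathcal Dw+o(\|w\|)\big),\qquad \mathcal P_{k+1}w=w+o(\|w\|).$$

Thus $\|\Delta_{k+1}\|\le|\gamma_k|(\lambda_++o(1))\|w\|$. Taking the inner product of $\mathcal P_{k+1}\Delta_{k+1}$ with $w$ gives

$$\|\mathcal P_{k+1}\Delta_{k+1}\|\ge|\gamma_k|(\lambda_--o(1))\|w\|.$$

For large $k$, both conditions therefore persist, and

$$\|\Delta_{k+1}\|\ge\frac{\lambda_-^2}{4\lambda_+}|\gamma_k|\,\|\Delta_k\|.$$

At a large time $k_0$, take $\Delta_{k_0}$ to be a top eigenvector of $\mathcal P_{k_0}$, with $\Delta_{k_0-1}=0$ in the asymmetric case. By invertibility, this tangent state comes from a perturbation of $\omega$. Since $|\gamma_k|$ grows geometrically, $\|\partial_\omega T_k\|$ grows faster than every exponential. By Step 1, such initial states form a null set. ∎

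#### A.2.4 Proof of Lemma 4

Lemma 2 and (8) give $\tilde P_{k+1}-\tilde P_k\to0$. We claim that every limit point of $\tilde P_k$ commutes with $\tilde M$.

For (2), this follows from $\tilde M\tilde P_k-\tilde P_{k+1}\tilde M\to0$, which is A.2.2 applied to the dual. For (3), inequality (13) eventually bounds $\sigma_r(\tilde U_t)$ away from zero. Then $\|\tilde U_{t+1}\|\le q\|\tilde U_t\|+O(1)$, so $\tilde U_t$ is bounded. The claim follows from

$$(I-\tilde P_{t+1})\tilde M\tilde P_t=-\frac q\eta(I-\tilde P_{t+1})\tilde U_t\tilde U_t^\top\to0.$$

Because $L_k\to0$, each limit point has its range in the first $d$ coordinates. The $h_i$ are distinct, so each limit point is some $P_{\mathcal I}$. There are finitely many of these, and the increments vanish. Hence $\tilde P_k\to P_{\mathcal I}$ for one $\mathcal I$.

For (2), the increment formulas in A.2.2 now give the limit of the product. For (3), the rows of $\tilde U_t$ outside $\mathcal I$ tend to zero. Let $u_t$ be the remaining block and $z_t=H_{\mathcal I}^{-1/2}u_t$. Then $z_t$ and $z_t^{-1}$ are eventually bounded, and

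$$z_{t+1}=qz_t+\eta z_t^{-\top}+o(1).$$

The map $z\mapsto qz+\eta z^{-\top}$ sends each singular value $x$ to $qx+\eta/x$. By (14), the singular values of $z_t$ tend to $1$. Thus $u_tu_t^\top\to H_{\mathcal I}$. ∎

#### A.2.5 Proof of Lemma 5

By Lemmas 3 and 4, for almost every initialization, $x_t\to0$ in the chart of A.1.4 for some $\mathcal I$.

*Step 1: the factors converge.* Apply Lemma 6 to $x_t$ with $\beta=1$. Eventually $\|x_t^u\|\le\|x_t^s\|$, so $x_{t+1}^s=\mathcal Lx_t^s+o(\|x_t^s\|)$. Hence $\operatorname{rate}(x_t)$ is at most the largest eigenvalue modulus of $\mathcal L$ below $1$.

In (17), $G=I+O(\|x_t\|)$, and the same holds for the multiplier of $v_t$. Thus $u_t$ and $v_t$ converge, at a rate at most $\operatorname{rate}(x_t)$. Their limits are invertible because $u_\infty v_\infty^\top=H_{\mathcal I}$.

*Step 2: faster convergence is exceptional.* The last $r$ rows of $a$ and $b$ are prescribed by (5), so we first remove them. Let $y$ consist of $c$ and the other rows of $a,b$. Put $g=u$ for (2), and $g=C^{-1/2}u\in O(r)$ for (3). With a local chart for $g$, the pair $(y,g)$ is an analytic chart for the state at time $t$.

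The removed rows are $q^t\Sigma^{-1/2}u^{-1}$ and $q^t\Sigma^{-1/2}v^{-1}$. They affect the update of $(y,g)$ only through $a^\top a$ and $b^\top b$. Hence

$$y_{t+1}=F_0(y_t)+q^{2t}F_1(y_t,g_t,q^{2t}),\qquad g_{t+1}=F_2(y_t,g_t,q^{2t}),$$

with analytic maps satisfying $F_0(0)=0$ and $F_2(0,g,0)=g$. The derivative $\mathcal L_0=F_0'(0)$ is (18) without the removed rows. Let $\rho_0$ be its spectral radius. Then $\rho_0\ge|q|>q^2$.

Fix $\beta\in(q^2,\rho_0)$ that is not an eigenvalue modulus, and fix $\theta\in(q^2,\min\{\beta,1\})$. Consider orbits with $y_t=O(\beta^t)$ that stay in a small neighborhood of a given point $(0,g_*)$ for $t\ge t_0$. For two such orbits, put

$$\Delta_t=\big(y_t-y_t',\ \theta^t(g_t-g_t')\big)=O(\beta^t).$$

This sequence evolves by $\mathcal L_0\oplus\theta I$ up to a perturbation. The off-diagonal blocks of the perturbation are $O((q^2/\theta)^t)$ and $O(\theta^t)$. Its diagonal blocks are arbitrarily small when the neighborhood is small and $t_0$ is large.

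Lemma 6 shows that the states of these orbits at time $t_0$ lie on a Lipschitz graph over a proper subspace. They form a null set, and by A.1.1 so do their initial states. Take the union over countably many neighborhoods, all large $t_0$, all $\mathcal I$, and a countable dense set of $\beta$. Since $g_t$ converges by Step 1, we obtain

$$\operatorname{rate}(y_t)\ge\rho_0\quad\text{for almost every initialization.}\tag{19}$$

If $\mathcal I\ne\{1,\dots,r\}$, some ratio $h_j/h_i$ exceeds $1$, so $\rho_0>1$. This contradicts (19) and $y_t\to0$. ∎

### A.3 Proofs of the theorems

#### A.3.1 Proof of Theorem 1

We have $V_t^\top V_t=\bar K^\top(B_t^\top B_t+q^{2t}I)\bar K$ and $\bar K^{-\top}\bar J^{-1}=H$. The top block of the $U$-update is therefore

$$A_{t+1}=qA_t+\eta\,\Sigma B_t(B_t^\top B_t+q^{2t}I)^{-1}H.\tag{20}$$

Transpose this equation and use $(B^\top B+\epsilon I)^{-1}B^\top=B^\top(BB^\top+\epsilon I)^{-1}$. Since

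$$\tilde V_t^\top\tilde V_t=\Sigma^{-1/2}(B_tB_t^\top+q^{2t}I)\Sigma^{-1/2},$$

we obtain

$$A_{t+1}^\top\Sigma^{-1/2}=qA_t^\top\Sigma^{-1/2}+\eta HB_t^\top\Sigma^{-1/2}(\tilde V_t^\top\tilde V_t)^{-1}.$$

This is the top block of the dual update. The bottom block is multiplied by $q$, as required.

For the $V$-update in (2), repeat the calculation with $B_t,A_{t+1},q^{2t+2}$ in place of $A_t,B_t,q^{2t}$. Dividing these updates by $q^{t+1}$ also gives (7). ∎

#### A.3.2 Proofs of Theorem 2 and Corollary 1

By Lemma 5, $A_t$ and $B_t$ converge, and hence so do $U_t$ and $V_t$. Let $P=\operatorname{diag}(I_r,0)\in\mathbb R^{d\times d}$. The limit of the dual product gives

$$A_\infty^\top\Sigma^{-1}B_\infty=HP.$$

The top $d$ rows of the limiting dual factors are $[u_\infty;0]$ and $[v_\infty;0]$, with $u_\infty v_\infty^\top=H_{\mathcal I}$. Thus

$$\hat U_\infty\hat V_\infty^\top=A_\infty H^{-1}B_\infty^\top=\Sigma^{1/2}u_\infty^\top H_{\mathcal I}^{-1}v_\infty\Sigma^{1/2}=\Sigma.$$

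The lower blocks in (4) vanish, so $U_\infty V_\infty^\top=M$. Finally,

$$\Pi=\bar K^\top HP\bar J=\bar J^{-1}P\bar J,\qquad K^\top KJ^\top J=\bar J^{-1}\operatorname{diag}(s_i^2)\bar J.$$

This proves Theorem 2.

For Corollary 1, $J$ and $K$ have full column rank almost everywhere. The dual run has rank $d$, width $r$ and discarded part $\Sigma^{-1}$, so it satisfies Assumptions 1 and 2. Its initial top blocks are an invertible linear image of the original ones. By Theorem 2, the factors converge and

$$\tilde V_t^\top\tilde M^\dagger\tilde U_t=\Sigma^{-1/2}\hat V_t\hat U_t^\top\Sigma^{-1/2}$$

tends to the projector for the $d$ smallest eigenvalues of $\Sigma^{-2}$. These correspond to the $d$ largest entries of $\Sigma$. ∎

#### A.3.3 Proof of Theorem 3

*(a)* For $\mathcal I=\{1,\dots,r\}$, the largest ratio $h_j/h_i$ is $\mu$. Both $\mathcal L$ and $\mathcal L_0$ have spectral radius $\varrho_{\rm a}(\mu)$. Step 1 of A.2.5 gives the upper bound on the rate of the factors. The lower bound follows from (19), because $y_t$ is a smooth function of the top blocks that vanishes at their limit.

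The limits of $A_t$ and $B_t$ have rank $r$, so $L_k=O(|q|^k)$. Let $D_k$ be the top-left block of $X_k-M$. By A.2.2 and (8),

$$D_{k+1}=qD_k+O(\|L_k\|),$$

and hence $D_k=O(k|q|^k)$. Both diagonal blocks of $U_tV_t^\top-M$ are therefore $O(tq^{2t})$. The other blocks are $q^t\hat U_tK^\top$ and $q^tJ\hat V_t^\top$. After division by $q^t$, these have nonzero limits.

*(b)* Put $\varrho=\varrho_{\rm s}(\mu)\in(q,1)$ and $\nu=|1-2\eta|$. By (17),

$$a_{t+1}=qa_t+\eta Na_tH_{\mathcal I}^{-1}+o(\|a_t\|),\qquad c_{t+1}=(1-2\eta)c_t+O(\|c_t\|^2+\|a_t\|^2).$$

Hence $\operatorname{rate}(a_t)\le\varrho$ and $\operatorname{rate}(c_t)\le\max\{\nu,\varrho^2\}$.

Let $\bar a_t$ be the first $d-r$ rows of $a_t$, and write $H=\operatorname{diag}(H_1,H_2)$ with $H_1=H_{\mathcal I}$. The range of $Z_t$ is the graph of $w_t=H_2^{-1/2}\bar a_tH_1^{1/2}$, and

$$[-w_t,\ I]\,H\begin{bmatrix}I\\ w_t\end{bmatrix}=H_2w_t-w_tH_1.$$

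The spectra of $H_1$ and $H_2$ are disjoint, and $u_t$ and $\Gamma_t$ have invertible limits. Therefore $\|Y_t\|\asymp\|\bar a_t\|$. Since $S_t\to I$, Eq. (16) gives

$$\operatorname{rate}(S_t-I)\le\max\{\nu,\varrho^2\}.$$

The off-diagonal blocks of the error have exact order $q^t$. Thus

$$\operatorname{rate}(U_tU_t^\top-M)=\max\{q,\operatorname{rate}(S_t-I)\}.$$

Together with $1-2\eta<q$, this proves (11).

Now suppose that $2\eta-1\le\max\{q,\varrho^2\}$. Then $\nu<\varrho$, so $\rho_0=\varrho$ and $\operatorname{rate}(c_t)<\varrho$. By (19), $\operatorname{rate}(\bar a_t)=\varrho$. Hence $\operatorname{rate}(Y_t^\top Y_t)=\varrho^2>q^2$. Solving (16) for $Y_t^\top Y_t$ shows that $\operatorname{rate}(S_t-I)\ge\varrho^2$, which gives equality. ∎

#### A.3.4 Proof of Theorem 4

Replacing $(U_t,M)$ by $(U_t/\alpha,M/\alpha^2)$ leaves $e_t$ unchanged, so take $\alpha=1$. Write $H=I+E$. We have $\bar J=H^{-1/2}O$ for an orthogonal matrix $O$ depending only on $J$. Thus $Z_0=O\hat U_0^\top\Sigma^{-1/2}$ is Gaussian and independent of $H$.

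By the central limit theorem and Skorokhod's representation, we may assume that almost surely

$$\sqrt nE\to-\Xi_0,\qquad \sqrt nZ_0\to\zeta.$$

Here $\Xi_0=\operatorname{diag}(\xi_i)$, and $\zeta$ has rank $r$, is independent of $\Xi_0$, and has uniformly distributed range. Fix such a realization. Constants below may depend on it, but not on $n$ or $t$. Put

$$t_1=\lceil\log n/\log(1/q)\rceil,\qquad t_2=\lfloor\log^2n\rfloor.$$

*Stage I: the range barely moves before $t_2$.* Let $\Theta_t=q^{-t}H^{1/2}Z_t$ and $N_t=\Sigma^{-1}+\Theta_t^\top\Theta_t$. When $\Theta_t$ has rank $r$, Eq. (15) becomes

$$\Theta_{t+1}=\Theta_t+\gamma_tH\Theta_tN_t^{-1}=(I+E\Omega_t)\,\Theta_t\,(I+\gamma_tN_t^{-1}),\tag{21}$$

where $\Omega_t=\gamma_t\Theta_t(\gamma_tI+N_t)^{-1}\Theta_t^\dagger$. The resolvent identity

$$(\gamma I+N)^{-1}=(\gamma I+\Theta^\top\Theta)^{-1}\big(I-\Sigma^{-1}(\gamma I+N)^{-1}\big)$$

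gives

$$\|\Omega_t\|\le1+\frac{\|\Sigma^{-1}\|}{\sigma_r(\Theta_t)}\min\{\gamma_t^{-1/2},\ \|\Theta_t\|/\gamma_t\}.$$

We have $\sigma_r(\Theta_0)\asymp n^{-1/2}$ and $E=O(n^{-1/2})$. As long as $\sigma_r(\Theta_t)\ge\sigma_r(\Theta_0)/2$, it follows that

$$\|E\Omega_t\|=O\big(n^{-1/2}+\min\{\gamma_t^{-1/2},\|\Theta_t\|/\gamma_t\}\big).$$

For each fixed $t$, the first form of (21) gives $\Theta_t\to0$ as $n\to\infty$. Since $\sum_t\gamma_t^{-1/2}<\infty$, dominated convergence shows that these bounds sum to $o(1)$ over $t\le t_2$.

The second form gives $\sigma_r(\Theta_{t+1})\ge(1-\|E\Omega_t\|)\sigma_r(\Theta_t)$. By induction, the required lower bound holds up to $t_2$. Consequently the range of $Z_{t_2}$ converges to that of $\zeta$.

*Stage II: the columns become orthonormal.* Put $v_t=\det(\Theta_t^\top\Theta_t)^{1/2}$. Since $\gamma_tN_t^{-1}=(\eta/q)\Gamma_t^{-1}$, Eq. (21) gives

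$$v_{t+1}\ge(1-\|E\Omega_t\|)^r\det\big(I+(\eta/q)\Gamma_t^{-1}\big)\,v_t.$$

Also $\|\Theta_tN_t^{-1}\|\le\|\Sigma\|^{1/2}$, so $\|\Theta_t\|=O(q^{-2t})$. Thus $v_{2t_1}=O(n^{4r})$, while $v_{t_1}\gtrsim n^{-r/2}$. At least one of the determinants with $t_1\le t<2t_1$ must therefore be $O(1)$. At that time, $\Gamma_t^{-1}=O(1)$.

For $t\ge t_1$ we have $\Lambda_t=O(n^{-2})$ and $\|L_t\|\le\|\Lambda_t\|\|\Gamma_t^{-1}\|$. Induction with (13) now gives $\Gamma_t\succeq2q\eta I$ for all $t\ge2t_1$, once $n$ is large.

Next, $\|Z_{2t_1}\|=O(n^2)$, and afterwards $\|Z_{t+1}\|\le q\|Z_t\|+O(1)$. So $S_t$ and $S_t^{-1}$ are bounded for $t\ge4t_1$. At these times,

$$Y_t=(I-Z_tZ_t^\dagger)EZ_t\Gamma_t^{-1}=O(n^{-1/2}).$$

By (14) and the first line of (16),

$$\|\log S_{t+1}\|\le\vartheta\|\log S_t\|+O(1/n).$$

Hence $S_t=I+O(1/n)$ for all $t\ge t_2$. Together with (4), this proves the uniform error bound.

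*Stage III: the slow motion.* For $t\ge t_2$, we have $\Gamma_t=I+Z_t^\top EZ_t+O(1/n)$. By (15), the matrix $Q_t=Z_tZ_t^\top$ satisfies

$$Q_{t+1}=Q_t+\eta\big((I-Q_t)EQ_t+Q_tE(I-Q_t)\big)+O(1/n).$$

This is a consistent Euler scheme, with step $\eta/\sqrt n$, for

$$\dot Q=-(I-Q)\Xi_0Q-Q\Xi_0(I-Q).$$

The solution starting from the projector onto the range of $\zeta$ is the projector $Q(\tau)$ onto the range of $e^{-\tau\Xi_0}\zeta$. Stages I and II and the discrete Gronwall inequality give $Q_{\lfloor\tau\sqrt n/\eta\rfloor}\to Q(\tau)$, locally uniformly in $\tau>0$.

Since $e_t=\operatorname{tr}(S_t-I)$, taking traces in (16) yields

$$ne_{t+1}=(1-2\eta)\,ne_t+\eta^2\|(I-Q_t)\Xi_0Q_t\|_F^2+o(1).$$

Summing the geometric series gives

$$ne_{\lfloor\tau\sqrt n/\eta\rfloor}\to\frac\eta2\|(I-Q(\tau))\Xi_0Q(\tau)\|_F^2.$$

The function $\log\det(\zeta^\top e^{-2\tau\Xi_0}\zeta)$ has first derivative $-2\operatorname{tr}(\Xi_0Q)$ and second derivative $4\|(I-Q)\Xi_0Q\|_F^2$. Orthogonal invariance of the GOE now gives (12). The limit vanishes only if the range of $\zeta$ is invariant under $\Xi_0$, an event of probability zero. ∎

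#### A.3.5 Proof of Theorem 5

Scale $M$ and $U_0$ so that $M=\operatorname{diag}(\Sigma,0)$ has first entry $1$. With the standard basis vectors $\mathbf e_j$, define the orthonormal matrices

$$F_1=\mathbf e_1\mathbf e_{d+1}^\top,\qquad F_2=(d-r)^{-1/2}\sum_{j=r+1}^d\mathbf e_j\mathbf e_j^\top.$$

Let $\mathcal N$ vanish on their orthogonal complement, and put

$$\mathcal NF_1=\delta(F_1+F_2),\qquad \mathcal NF_2=\delta(F_1-F_2).$$

Then $\mathcal N$ is self-adjoint with norm $\sqrt2\,\delta$. Take $\mathcal A=(I-\mathcal N)^{1/2}$.

*Reduction to the plane.* Put $X(p,w)=M+pF_1+wF_2$. Since $\mathcal NM=0$, AGN with $\eta=1$ and factors of full rank reads

$$\begin{aligned}U^+&=\big(M+\mathcal N(UV^\top)\big)V(V^\top V)^{-1},\\ V^+&=\big(M+\mathcal N(U^+V^\top)\big)^\top U^+(U^{+\top}U^+)^{-1}.\end{aligned}$$

The range of $U^+$ is $\operatorname{span}(\mathbf e_1,\dots,\mathbf e_d)$. Hence $U_tV_t^\top=X(p_t,w_t)$ for $t\ge1$. Its row space is spanned by $\mathbf e_1+p_t\mathbf e_{d+1},\mathbf e_2,\dots,\mathbf e_d$.

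Let $p_t',w_t'$ be the coefficients of $U_{t+1}V_t^\top$ along $F_1,F_2$. Projecting onto that row space gives

$$\begin{aligned}p_t'&=p_t\,\frac{1+\delta p_t(p_t+w_t)}{1+p_t^2},&w_t'&=\delta(p_t-w_t),\\ p_{t+1}&=\delta(p_t'+w_t'),&w_{t+1}&=\delta(p_t'-w_t').\end{aligned}\tag{22}$$

Full rank persists as long as the orbit avoids the curves $w=0$, $p=w$ and $1+\delta p(p+w)=0$.

The planar map (22) is analytic, and its derivative at zero has eigenvalues $\delta$ and $2\delta^2$. Its preimages of null sets are therefore null. The rational map $(U_0,V_0)\mapsto(p_1,w_1)$ agrees with (22) when $U_0V_0^\top=X(p_0,w_0)$ and $(p_0,w_0)$ avoids the three curves. It is thus defined and a submersion somewhere, and hence almost everywhere. So almost every initialization keeps full rank, with $w_t,w_t'\ne0$ for all $t\ge1$.

*Asymptotics.* By (22),

$$\max\{|p_{t+1}|,|w_{t+1}|\}\le\delta(1+4\delta)\max\{|p_t|,|w_t|\},\qquad w_{t+1}'=2\delta^2w_t'.$$

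Since $\delta(1+4\delta)\le2\delta\le1/2$, we obtain

$$p_{t+1}=\delta p_t\big(1+O((2\delta)^{2t})\big)+O((2\delta^2)^t).$$

Therefore $p_t/\delta^t$ and $w_t/\delta^t$ both equal $\ell+O((2\delta)^t)$ for some constant $\ell$. This proves the error bound.

If $\ell=0$, the orbit is $O((2\delta^2)^t)$. Apply Lemma 6 to differences of such orbits near zero, with $2\delta^2<\beta<\delta$. They eventually lie on a Lipschitz curve, so they come from a null set of initializations. We may assume $\ell\ne0$.

*Growth.* Column $d$ of $U_{t+1}V_t^\top$ is $w_t'\mathbf e_d/\sqrt{d-r}$. Column $d$ of $U_{t+1}V_{t+1}^\top$ is $w_{t+1}\mathbf e_d/\sqrt{d-r}$. Since $U_{t+1}$ is injective,

$$\mathbf e_d^\top V_{t+1}=\frac{w_{t+1}}{w_t'}\,\mathbf e_d^\top V_t,\qquad \left|\frac{w_{t+1}}{w_t'}\right|\asymp(2\delta)^{-t}.$$

This row is nonzero at $t=1$. Multiplying the ratios proves the lower bound on $\|V_t\|_F$. ∎
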